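# Worst-Case Sequential Rates of Single Loop Iterative Differentiation for Bi-Level Problems with One Upper-Level Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Li and Huang showed that the iterates of their single-loop iterative differentiation method (ES-ITDM) converge at a rate governed by an unspecified Kurdyka-Łojasiewicz (KL) exponent. We determine how slow this rate can be with one upper-level variable and $m$ lower-level variables. Under standard smoothness assumptions, let the upper level be piecewise polynomial of degree $p\ge2$, and let the lower level be strongly convex and piecewise polynomial of degree $q\ge3$. The worst-case rate after $l$ iterations with small constant stepsizes is then exactly $l^{-1/(p(q-1)^m-2)}$, even if the lower-level condition number is arbitrarily close to one.

An exponential slowdown also occurs when tuning the ridge parameter of a linear classifier. The KL exponent is at most $1-1/(2m)$ for least squares, but it can be $1-1/(2\cdot3^{m-2})$ for logistic regression with $4m-6$ training examples. On this instance, with one extra feature and equal inner stepsizes at most $1/6$, no predetermined outer stepsize schedule achieves a convergence factor below $1-2\cdot3^{-m}$ on a set of initial points of positive measure. A geometric schedule achieves $1-\Omega(3^{-m}/m)$ on an open set.

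## 1 Introduction

Hyperparameter tuning and meta-learning are commonly posed as bilevel problems (Pedregosa, 2016; Franceschi et al., 2018). We study the smallest case, in which the upper level controls one number:

$$\min_{x\in\mathbb R} f(x):=F(x,y(x)),\qquad y(x)=\operatorname*{arg\,min}_{y\in\mathbb R^m}G(x,y).\tag{1}$$

Here $G(x,\cdot)$ is strongly convex.

Iterative differentiation (ITD) estimates $y'(x)$ by differentiating the lower-level solver. ES-ITDM (Yu, Li & Huang) carries this estimate $J^l$ from one iteration to the next, so it needs no inner loop. Its analysis concerns the iterates themselves, and not only their gradient norms. Theorem 2 of that paper gives finite, linear or sublinear convergence of $(x^l,y^l,J^l)$ according to the KL exponent of a potential function. Its Remark 3 observes that semi-algebraic problems have such an exponent.

The potential contains the implicit function $y(x)$, so its exponent is not apparent from $F$ and $G$. One might expect a good exponent when $x$ is a scalar, the degrees are low and the lower level is well conditioned. One might also expect standard learning losses, or better stepsizes, to avoid the worst case. We show that all three expectations fail.

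### 1.1 Main Contributions of Our Paper

We measure degeneracy by the order $R$ to which $f-f(x^*)$ vanishes at a stationary point $x^*$. It corresponds to the KL exponent $1-1/R$.

- **We find the exact worst-case rate for piecewise polynomial problems.** Under Assumption 1, with degrees $p\ge2$ and $q\ge3$ and small constant stepsizes, it is $l^{-1/(R-2)}$ with $R=p(q-1)^m$ (Theorem 3). The upper bound follows from Bézout's theorem and the usual KL argument. The new point is that it is attained, both by a nearly perfectly conditioned lower level and by the actual iterates.
- **We prove a dichotomy for ridge tuning.** Consider smooth convex losses with $\phi'(0)<0<\phi''(0)$. Quadratic losses have worst-case order $2m$. Every other such loss admits order $2\cdot3^{m-2}$ with $O(m)$ examples (Theorem 1). For the logistic loss with $N$ examples, the worst order lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.
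- **We prove an exponential lower bound for all predetermined outer stepsizes.** On a logistic instance with equal constant inner stepsizes at most $1/6$, the best schedule needs asymptotically between $\Omega(3^m)$ and $O(m3^m)$ iterations per digit of $x^*$ (Theorem 4). The lower bound holds for almost every initial point, and the upper bound on an open set.

Table 1: Worst-case order for nonconstant $f$. On the hard instances of order $R>2$, ES-ITDM with constant stepsizes converges at the rate $l^{-1/(R-2)}$.

| Problem class | Attained | Upper bound |
|---|---|---|
| Piecewise polynomial, degrees $(p,q)$ | $p(q-1)^m$ | $p(q-1)^m$ |
| Ridge tuning, quadratic loss, $m$ features | $2m$ | $2m$ |
| Ridge tuning, logistic loss, $N=4m-4$ examples in total | $2\cdot3^{m-2}$ | $(2N+2)^{4N+5}$ |

## 2 Related Work

**Bilevel Optimization Methods.** Forward differentiation of a training procedure, including an online version, appears in Franceschi et al. (2017). Zhou et al. (2026) sharpen the analysis of single-loop methods. Ji (2025) and Gu et al. (2026) prove oracle lower bounds for finding a small hypergradient. Those bounds are polynomial in the accuracy and the condition number, and they do not concern the distance to the limit. Gärtner et al. (2012) and Mairal & Yu (2012) construct exponentially complex regularization paths for support vector machines and the Lasso. Their examples rely on changes of the active set, whereas our logistic paths are analytic.

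**Sequential Convergence Analysis.** The closest works are Yu, Li & Huang and, for a double-loop method, Chen et al. (2023). Both take the KL exponent as given, as do the single-level lower bounds of Masiha et al. (2026). The passage from an exponent to a rate is due to Attouch & Bolte (2009). Geometrically increasing stepsizes were used for degenerate single-level problems by Ho et al. (2022).

**Bounds on KL Exponents.** Applied to the Lagrangian of (1), the general bound of D'Acunto & Kurdyka (2005) gives $R\le3\cdot36^m$ for $(p,q)=(2,3)$. The exact value is $2^{m+1}$. Osińska-Ulrych et al. (2021) treat Nash functions and note that, in one variable, the order is at most the algebraic degree.

Chains of equations $y_{i+1}=y_i^d$ are a classical source of large exponents (Solernó, 1991; Ji, Kollár & Shiffman, 1992), and we borrow this idea. Here the chain must arise from the optimality conditions of a strongly convex function. In Section 5 it must also be built from one prescribed loss, with $x$ entering only through the regularizer.

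## 3 Notation and Preliminaries

We write $Z^l=(x^l,y^l,J^l)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. With outer stepsizes $\beta_l$, ES-ITDM is

$$\begin{aligned}
y^{l+1}&=y^l-\alpha\nabla_yG(x^l,y^l),\\
J^{l+1}&=(I-\gamma\nabla_{yy}G(x^l,y^l))J^l-\gamma\nabla_{xy}G(x^l,y^l),\\
g^l&=\nabla_xF(x^l,y^{l+1})+\langle J^{l+1},\nabla_yF(x^l,y^{l+1})\rangle,\\
x^{l+1}&=x^l-\beta_lg^l.
\end{aligned}\tag{2}$$

The original method has $\beta_l=\beta$. Its potential function, with $\Delta>0$, is

$$H(x,\tilde x,y,J)=f(x)+\Delta|x-\tilde x|^2+\|y-y(x)\|^2+\|J-y'(x)\|^2.$$

We say that $H$ has KL exponent $\vartheta$ at a point with value $H^*$ if $\operatorname{dist}(0,\partial H)\ge c(H-H^*)^\vartheta$ at all nearby points where $H>H^*$.

Given $x^*$, put $y^*=y(x^*)$, $J^*=y'(x^*)$, $Z^*=(x^*,y^*,J^*)$ and $L_*=\|\nabla_{yy}G(x^*,y^*)\|$. The *order* of a smooth $f$ at $x^*$ is the least $R\ge1$ with $f^{(R)}(x^*)\ne0$. We write $a\asymp b$ if $a/b$ lies between positive constants, and $a\sim b$ if $a/b\to1$. The standard basis vectors are $e_i$.

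**Assumption 1.** *$F$ is Lipschitz and level-bounded, and it has a Lipschitz gradient. $G$ has a bounded and Lipschitz Hessian, and $\mu I\preceq\nabla_{yy}G\preceq LI$ with $\mu>0$.*

This implies the regularity assumptions of Yu, Li & Huang for the deterministic problem. All our slow instances have the following local structure.

**Definition 1.** *We call $x^*$ a flat point of order $R\ge3$ if:*

*(i) near $(x^*,y^*)$, the functions $F$ and $G$ are $C^\infty$, $F$ depends only on $y$, and $\nabla_{yy}G\succ0$;*

*(ii) $\nabla F(y^*)=0$ and $\nabla^2F(y^*)J^*=0$;*

*(iii) $f(x^*+t)=f(x^*)+c_0t^R+O(|t|^{R+1})$ with $c_0>0$.*

At such a point the least KL exponent of $H$ is $1-1/R$ (Lemma 3).

## 4 A Hard Piecewise Polynomial Instance of Problem (1)

Let $p\ge2$ and $q\ge3$. The class $\mathcal P(m,p,q)$ consists of the problems that satisfy Assumption 1 and in which $F$ and $G$ are piecewise polynomial of degrees at most $p$ and $q$, respectively. Piecewise polynomial means that the function agrees at each point with a member of a fixed finite list of polynomials.

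Near the origin, our instance is

$$F(x,y)=y_m^p,\qquad G(x,y)=\tfrac12\|y\|^2-x^{q-1}y_1-\sum_{i=1}^{m-1}y_i^{q-1}y_{i+1}.\tag{3}$$

Each coupling term acts on both of its variables. However, its effect on $y_i$ is of higher order than $y_i$ itself, so $y_{i+1}\sim y_i^{q-1}$.

**Proposition 1.** *For every $\eta>0$, some problem in $\mathcal P(m,p,q)$ with $L/\mu\le1+\eta$ agrees with (3) near the origin. For this problem, $x^*=0$ is a flat point of order $p(q-1)^m$, with $c_0=1$.*

## 5 Hard Instances of the Ridge Tuning Problem (4)

Let $\mathcal T$ and $\mathcal V$ be finite multisets of training and validation examples in $\mathbb R^m$, with binary labels absorbed into their signs. For a loss $\phi$, consider

$$F(y)=\sum_{a\in\mathcal V}\phi(a^Ty),\qquad G(x,y)=\frac{e^x}{2}\|y\|^2+\sum_{a\in\mathcal T}\phi(a^Ty).\tag{4}$$

Our statements about (4) do not use the global Assumption 1.

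For the logistic loss $\phi(s)=\log(1+e^{-s})$ and $m\ge3$, take

$$\begin{aligned}
\mathcal T&=\{e_1+2e_2,\,-e_2\}\cup\{\pm(2e_i+e_{i+1}),\ \pm(e_i-2e_{i+1}):2\le i<m\},\\
\mathcal V&=\{\pm e_m\}.
\end{aligned}\tag{5}$$

The first two examples make $y_2(x)$ cross zero when $e^x=\rho^*:=1/(4\log3)$. In each later group of four, the linear coupling between $y_i$ and $y_{i+1}$ cancels, while the cubic coupling survives.

Since $\phi''\le1/4$, summing the matrices $aa^T$ gives

$$e^xI\preceq\nabla_{yy}G\preceq(e^x+5)I.\tag{6}$$

The lower-level condition number at $x^*=\log\rho^*$ is therefore below $23$ for every $m$.

**Theorem 1.** *Consider (4) with a convex $C^\infty$ loss satisfying $\phi'(0)<0<\phi''(0)$.*

*(i) If $\phi$ is quadratic, a nonconstant $f$ has order at most $2m$ at every point. This bound is attained.*

*(ii) If $\phi$ is not quadratic and $m\ge3$, there is an instance with $O_\phi(m)$ training examples and two validation examples in which a global minimizer is a flat point of order $2\cdot3^{m-2}$. For the logistic loss, (5) is such an instance, and $x^*=\log\rho^*$ is its unique global minimizer.*

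*(iii) For the logistic loss with $N$ examples in total, a nonconstant $f$ has order at most $(2N+2)^{4N+5}$ at every point.*

## 6 Convergence Analysis

### 6.1 Convergence Analysis for Constant Stepsizes

A large KL exponent only weakens an upper bound. The next theorem shows that the iterates really are slow.

**Theorem 2.** *Let $x^*$ be a flat point of order $R$. Let $\alpha,\gamma\in(0,2/L_*)$ and $\beta_l=\beta>0$. On a nonempty open set of initial points,*

$$Z^l\to Z^*\qquad\text{and}\qquad|x^l-x^*|\sim\big(c_0\beta R(R-2)\,l\big)^{-1/(R-2)}.\tag{7}$$

*If $R$ is even, there is a neighborhood of $Z^*$ in which, for each $(y^0,J^0)$, (7) fails for at most one $x^0$.*

**Theorem 3.** *Let $p\ge2$, $q\ge3$ and $R=p(q-1)^m$.*

*(i) For every problem in $\mathcal P(m,p,q)$, $H$ has KL exponent $1-1/R$ everywhere. If $\alpha,\gamma\in(0,2/L)$ and $\beta_l=\beta>0$ is small enough, every sequence generated by (2) converges to some $Z^*$ with $f'(x^*)=0$, and $\|Z^l-Z^*\|=O(l^{-1/(R-2)})$.*

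*(ii) Neither exponent can be improved, even among problems with $L/\mu\le1+\eta$, for any $\eta>0$.*

**Corollary 1.** *On the logistic instance (5), let $\alpha,\gamma\in(0,1/3]$ and $\beta_l=\beta>0$. For almost every initial point near $Z^*$,*
$$|x^l-x^*|\asymp l^{-1/(2\cdot3^{m-2}-2)}.$$

The corollary follows from Theorems 1 and 2 and (6). With $20$ features and $74$ training examples, the denominator in its exponent exceeds $7\times10^8$.

### 6.2 Convergence Analysis for Stepsize Schedules

Increasing stepsizes can compensate for a flat objective. We now allow any sequence $\{\beta_l\}$ fixed in advance. It may depend on the data, be unbounded, or change sign.

Add to (5) a feature with index $0$ that is absent from the training set, and add $\pm e_0$ to the validation set. This changes $f$ only by a constant.

**Theorem 4.** *Consider this instance with $m\ge4$ and $\alpha=\gamma\in(0,1/6]$.*

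*(i) For every real sequence $\{\beta_l\}$ and almost every initial point in $\mathbb R^{2m+3}$,*
$$\limsup_{l\to\infty}|x^l-x^*|^{1/l}\ \ge\ (1-\alpha\rho^*)^{3^{3-m}}\ \ge\ 1-2\cdot3^{-m}.$$

*(ii) There is $c>0$, depending only on $\alpha$, such that some positive geometric sequence $\{\beta_l\}$ gives*
$$|x^l-x^*|\asymp\Big(1-\frac{c}{m3^m}\Big)^l$$
*on a nonempty open set of initial points.*

**Remark 1.** The proof of (i) exploits the single-loop structure. The lower-level initialization is forgotten only at a fixed linear rate. If $x^l$ converged faster than stated, the true hypergradient would decay faster than this initialization error. The late updates would then be almost insensitive to $x^l$, so only a null set of initial points could reach $x^*$.

## 7 Conclusions

With one upper-level variable, the sublinear case of the sequential convergence theorem for ES-ITDM has an exact worst-case exponent on piecewise polynomial problems. Exponential dependence on the lower-level dimension also arises in logistic ridge tuning, where predetermined outer stepsizes cannot remove it.

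These results are asymptotic and worst-case, and the instances rely on exact cancellations. We have not treated stepsizes chosen from the iterates or the stochastic Hessian-free variant. Two gaps remain: a logarithm in the exponent between Theorem 1(ii) and (iii), and a factor $m$ in Theorem 4.

## References

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116:5–16, 2009.

J. Carr. *Applications of Centre Manifold Theory*. Springer, 1981.

Z. Chen, B. Kailkhura, and Y. Zhou. An accelerated proximal algorithm for regularized nonconvex and nonsmooth bi-level optimization. *Mach. Learn.*, 112:1433–1463, 2023.

D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.*, 87:51–61, 2005.

L. Franceschi, M. Donini, P. Frasconi, and M. Pontil. Forward and reverse gradient-based hyperparameter optimization. *ICML*, 2017.

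L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. *ICML*, 2018.

A. Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. In *The Arnoldfest*, Fields Inst. Commun. 24, pp. 191–200, 1999.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3(1), 2012.

Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

N. Ho, T. Ren, S. Sanghavi, P. Sarkar, and R. Ward. An exponentially increasing step-size for parameter estimation in statistical models. arXiv preprint, 2022.

K. Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656, 2025.

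S. Ji, J. Kollár, and B. Shiffman. A global Łojasiewicz inequality for algebraic varieties. *Trans. Amer. Math. Soc.*, 329:813–818, 1992.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

B. Osińska-Ulrych, G. Skalski, and S. Spodzieja. Effective Łojasiewicz gradient inequality for Nash functions with application to finite determinacy of germs. *J. Math. Soc. Japan*, 73(1):277–299, 2021.

F. Pedregosa. Hyperparameter optimization with approximate gradient. *ICML*, 2016.

P. Solernó. Effective Łojasiewicz inequalities in semialgebraic geometry. *Appl. Algebra Engrg. Comm. Comput.*, 2, 1991.

P. Yu, J. Li, and H. Huang. Hessian free efficient single loop iterative differentiation methods for bi-level optimization problems. *Transactions on Machine Learning Research*. https://openreview.net/forum?id=X59U5CHnfr.

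Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, and H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

## A Additional Preliminaries

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they may depend on the problem and the stepsizes. We use two settings.

- In the *global setting*, Assumption 1 holds and $\alpha,\gamma\in(0,2/L)$.
- In the *local setting*, $F$ and $G$ are smooth with $\nabla_{yy}G\succ0$ near $(x^*,y^*)$, we have $\alpha,\gamma\in(0,2/L_*)$, and the iterates considered lie in a small ball $U$ around $Z^*$.

In both settings $y'=-(\nabla_{yy}G)^{-1}\nabla_{xy}G$, so $y$, $y'$ and $f'$ are Lipschitz. Moreover, $I-\alpha\nabla_{yy}G$ and $I-\gamma\nabla_{yy}G$ have norm at most some $\theta_0<1$.

The first lemma is a version of the tracking estimates of Yu, Li & Huang.

**Lemma 1.** *There are $K\ge1$, $\theta_1<1$ and $C_1>0$, independent of $\{\beta_l\}$, such that $E(x,y,J)=K\|y-y(x)\|+\|J-y'(x)\|$ and $E_l=E(Z^l)$ satisfy*

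$$E(x^l,y^{l+1},J^{l+1})\le\theta_1E_l,\qquad E_{l+1}\le\theta_1E_l+C_1|x^{l+1}-x^l|,\qquad|g^l-f'(x^l)|\le C_1E_l.$$

*Proof.* We have $\|y^{l+1}-y(x^l)\|\le\theta_0\|y^l-y(x^l)\|$. With derivatives evaluated at $(x^l,y^l)$,

$$J^{l+1}-y'(x^l)=(I-\gamma\nabla_{yy}G)(J^l-y'(x^l))-\gamma\big(\nabla_{yy}G\,y'(x^l)+\nabla_{xy}G\big).$$

The last term vanishes when $y^l=y(x^l)$, so its norm is at most $C\|y^l-y(x^l)\|$. The first inequality follows with $\theta_1=(1+\theta_0)/2$ and $K$ large.

The second follows because $y$ and $y'$ are Lipschitz. For the third, replacing $(y^{l+1},J^{l+1})$ by $(y(x^l),y'(x^l))$ turns $g^l$ into $f'(x^l)$. The change is $O(E_l)$ because $\nabla F$ is Lipschitz and both $\nabla_yF$ and $y'$ are bounded. □

**Lemma 2.** *Let $Z^l$ and $\bar Z^l$ follow (2) with the same stepsizes and lie in $U$ for $l\ge k$. Suppose that $(y^k,J^k)=(\bar y^k,\bar J^k)$ and that both $x^l$ and $\bar x^l$ tend to $x^*$. Put $\delta=\sup_{l\ge k}|x^l-\bar x^l|$. Then, with $C$ independent of $k$,*

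$$\sup_{l\ge k}\|Z^l-\bar Z^l\|\le C\delta,\qquad\delta\le\sum_{l\ge k}|\beta_l|\,|g^l-\bar g^l|.$$

*Proof.* Iterating $\|y^{l+1}-\bar y^{l+1}\|\le\theta_0\|y^l-\bar y^l\|+C\delta$ gives $\|y^l-\bar y^l\|\le C\delta$. The same recursion then holds for $J$. For the second claim, subtract the identities $x^l-x^*=\sum_{j\ge l}\beta_jg^j$ for the two sequences. □

**Lemma 3.** *In either setting, suppose $|f(x)-f(x^*)|^\vartheta\le C|f'(x)|$ near $x^*$, with $\vartheta\in[1/2,1)$. Then $H$ has KL exponent $\vartheta$ at every point whose first coordinate is $x^*$. If $x^*$ is a flat point of order $R$, the least exponent at $(x^*,x^*,y^*,J^*)$ is $1-1/R$.*

*Proof.* Put $e=|x-\tilde x|+\|y-y(x)\|+\|J-y'(x)\|$. Every regular subgradient of $H$ has the form

$$\big(f'(x)+O(e),\ 2\Delta(\tilde x-x),\ 2(y-y(x)),\ 2(J-y'(x))\big).$$

The same holds for limiting subgradients, so $\operatorname{dist}(0,\partial H)\ge c(|f'(x)|+e)$. Near a point where the right side is positive, the KL inequality is immediate. Near a point where it vanishes, use $H-H^*\le|f(x)-f(x^*)|+Ce^2$.

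At a flat point the hypothesis holds with $\vartheta=1-1/R$. Along the curve $(x,x,y(x),y'(x))$ we have $H=f$ and $\|\nabla H\|=|f'|$. Letting $x\downarrow x^*$ rules out smaller exponents. □

## B Proofs for Results in Sections 4 and 5

### B.1 Proof of Proposition 1

Every real form of degree $q$ is a linear combination of $q$th powers of linear forms. Write the degree-$q$ part of $G$ in this way. Replace each power $s^q$ by the function that equals $s^q$ on $[-\delta,\delta]$ and continues by its second-order Taylor polynomials at $\pm\delta$.

The second derivative of this function is Lipschitz and is bounded by $q(q-1)\delta^{q-2}$. For small $\delta$, the new $G$ therefore satisfies Assumption 1 with $L/\mu\le1+\eta$.

For $F$, continue $y_m^p$ by its tangent lines outside $[-1,1]$. Then add $(p+1)\big(\chi(x)+\sum_i\chi(y_i)\big)$, where

$$\chi(s)=\begin{cases}0,&|s|\le1,\\(|s|-1)^2/2,&1\le|s|\le2,\\|s|-3/2,&|s|\ge2.\end{cases}$$

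The result is Lipschitz and level-bounded, and it has a Lipschitz gradient.

We have $y(0)=0$. With the conventions $y_0=x$ and $y_{m+1}=0$, the optimality conditions near the origin are

$$y_i\big(1-(q-1)y_i^{q-3}y_{i+1}\big)=y_{i-1}^{q-1},\qquad1\le i\le m.$$

Hence $y_i(x)=x^{(q-1)^i}(1+O(x))$. Thus $J^*=0$ and $f(x)=x^{p(q-1)^m}(1+O(x))$, and Definition 1 holds. □

### B.2 Proof of Theorem 1

Throughout, $\rho=e^x$. Passing between $x$ and $\rho$ preserves orders.

**(i)** Here $y=(A+\rho I)^{-1}b$ for some $A\succeq0$ and $b\in\mathbb R^m$. Hence $f-f(x^*)=P(\rho)/\det(A+\rho I)^2$ with $\deg P\le2m$, which proves the bound.

To attain it, let $s_0>0$ minimize $\phi$ and train on $\{ie_i:1\le i\le m\}$. Then $y_i=b_i/(A_i+\rho)$ with distinct $A_i>0$ and with $b_i\ne0$. By partial fractions, some validation example $a$ satisfies

$$s_0-a^Ty=\frac{s_0(\rho-1)^m}{\prod_i(A_i+\rho)}.$$

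With $\mathcal V=\{a\}$, the order at $\rho=1$ is $2m$.

**(ii)** A convex polynomial of degree at most three is at most quadratic. Hence $\phi^{(4)}(b)\ne0$ for some $b$. Choose $b_1>0$ with $\phi'(b_1)<0<\phi''(b_1)$, and put $b_2=\phi'(0)/\phi'(b_1)$.

Take $\mathcal V=\{\pm e_m\}$. The training set consists of $e_1+b_2e_2$, $-e_2$, $n_0$ copies of $e_1$, and

$$\frac b{b_1}e_1\pm(2e_i+e_{i+1}),\qquad\frac b{b_1}e_1\pm(e_i-2e_{i+1}),\qquad2\le i<m.$$

Choose the least $n_0\ge0$ for which

$$\rho^*:=-\frac1{b_1}\Big((n_0+1)\phi'(b_1)+4(m-2)\frac b{b_1}\phi'(b)\Big)>0.$$

Then $n_0=O_\phi(m)$. Substitution shows that $y^*=b_1e_1$ solves the lower level at $x^*=\log\rho^*$.

For the logistic loss, $\phi^{(4)}(0)=-1/8$. We take $b=0$ and $b_1=\log3$, which gives $b_2=2$, $n_0=0$ and the data (5).

The Hessian $\nabla_{yy}G(x^*,y^*)$ is diagonal except for its $(1,2)$ and $(2,1)$ entries, which equal $b_2\phi''(b_1)>0$. Indeed, the signs cancel the remaining couplings with $e_1$, and

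$$(2,1)^T(2,1)+(1,-2)^T(1,-2)=5I.$$

Since $J^*=-\rho^*(\nabla_{yy}G)^{-1}y^*$, we obtain $J_2^*>0$ and $J_i^*=0$ for $i\ge3$. In particular, $|y_2(x)|\asymp|x-x^*|$.

Now fix $x$ and $2\le i<m$, and put $s=by_1(x)/b_1$. The $i$th group of examples contributes $\Lambda(y_i,y_{i+1})$, where

$$\Lambda(u,v)=\sum_\pm\big[\phi(s\pm(2u+v))+\phi(s\pm(u-2v))\big].$$

Taylor expansion gives

$$\partial_v\Lambda(u,0)=2\phi^{(4)}(s)u^3+O(|u|^5).\tag{8}$$

Freeze $y_1,\dots,y_i$ at their optimal values and minimize $G$ over $y_{i+2},\dots,y_m$. Then $y_{i+1}(x)$ minimizes $\Lambda(y_i(x),v)+W(v)$. The function $W$ is smooth with $W''\ge\rho$. It is also even, because the terms defining it are invariant under negating $(y_{i+1},\dots,y_m)$.

Thus $W'(0)=0$, and the mean value theorem gives

$$y_{i+1}(x)=-\partial_v\Lambda(y_i(x),0)/\kappa,\tag{9}$$

where $\kappa\ge\rho$ is bounded for $x$ near $x^*$. By (8), $|y_{i+1}(x)|\asymp|y_i(x)|^3$. Consequently $|y_m(x)|\asymp|x-x^*|^{3^{m-2}}$.

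The function $F=\phi(y_m)+\phi(-y_m)$ is minimized exactly at $y_m=0$, where its second derivative in $y_m$ is positive. Together with $J_m^*=0$, this proves the flat-point and global-minimum claims.

For the logistic loss, $\partial_v\Lambda(u,0)=\tanh u-2\tanh(u/2)$ vanishes only at $u=0$. By (9), $y_m(x)=0$ forces $y_2=\dots=y_m=0$. The first two optimality conditions then force $y_1=\log3$ and $\rho=\rho^*$.

**(iii)** We use the following theorem of Gabrielov (1999). Consider a polynomial and a polynomial vector field in $k$ variables, both of degree at most $d$, where $d\ge k$. Suppose the polynomial is not identically zero on the trajectory through a nonsingular point. Then it vanishes there along the trajectory to order at most

$$2^{2k-1}\sum_{i=1}^k\big(d+(i-1)(d-1)\big)^{2k}.$$

Since $y(x)$ lies in the span of the training examples, we may assume $m\le N$. For each example put $\sigma_a=(1+e^{a^Ty(x)})^{-1}$, and let

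$$Q=\rho I+\sum_{a\in\mathcal T}\sigma_a(1-\sigma_a)aa^T.$$

The optimality condition is $\rho y=\sum_{a\in\mathcal T}\sigma_aa$. Differentiating in $x$ gives $y'=-Q^{-1}\sum_{a\in\mathcal T}\sigma_aa$, and

$$\rho'=\rho,\qquad\sigma_a'=-\sigma_a(1-\sigma_a)a^Ty',\qquad f'=-\sum_{a\in\mathcal V}\sigma_aa^Ty'.$$

Multiplying by $\det Q>0$ makes the first two equations a polynomial vector field in $(\rho,\sigma)$, nonsingular along our curve. It also makes $f'$ a polynomial. All degrees are at most $2m+1$.

Apply the theorem with $k=N+1$ and $d=2N+1$. The order of $f$ is at most $1+\frac k2(2kd)^{2k}\le(2k)^{4k+1}$. □

## C Proofs for Results in Section 6

### C.1 Proof of Theorem 2

We use an invariant region, in the spirit of center manifold theory (Carr, 1981). Put $t_l=x^l-x^*$ and $d_l=|t_l|+E_l\asymp\|Z^l-Z^*\|$.

Let $h(y,J)=\langle J,\nabla F(y)\rangle$. Then $g^l=h(y^{l+1},J^{l+1})$ and $f'(x)=h(y(x),y'(x))$. By Definition 1(ii), $\nabla h(y^*,J^*)=0$.

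Fix $\theta_1<\theta_2<\theta_3<1$. For small $d_l$, Lemma 1 gives

$$|t_{l+1}-t_l+\beta f'(x^l)|\le Cd_lE_l,\qquad E_{l+1}\le\theta_2E_l+C_1\beta|f'(x^l)|.\tag{10}$$

Put $M=C_1\beta/(\theta_3-\theta_2)$ and $S=\{Z\in U:E(Z)<M|f'(x)|\}$.

Suppose $Z^l\in S$ and $|t_l|$ is small. Then (10) gives $E_{l+1}<\theta_3M|f'(x^l)|$ and

$$t_{l+1}=t_l-c_0\beta R\,t_l^{R-1}(1+O(t_l)).$$

Since $R\ge3$, this implies $|f'(x^{l+1})|\ge\theta_3|f'(x^l)|$. Hence $Z^{l+1}\in S$.

If $t_l>0$ or $R$ is even, the sequence $t_l$ then keeps its sign and decreases to zero in modulus. It follows that $E_l\to0$ and

$$|t_{l+1}|^{2-R}-|t_l|^{2-R}\to c_0\beta R(R-2).$$

This proves (7). In particular, (7) holds on the nonempty open subset of $S$ where $t>0$ is small.

Now let $R$ be even and $d_0$ small. While $Z^l\notin S$, (10) gives $E_{l+1}\le\theta_3E_l$ and $|t_{l+1}-t_l|\le CE_l$. Thus $d_l\le Cd_0$ up to and including the first entry into $S$. If there is an entry, (7) holds.

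Otherwise $M|f'(x^l)|\le E_l\le\theta_3^lE_0$ for all $l$. Then $t_l\to0$, so $|t_l|\le C\sum_{j\ge l}E_j$ and $\sum_ld_l\le Cd_0$.

Take two sequences of this last kind with the same $(y^0,J^0)$. By Lemma 2 and $\nabla h(y^*,J^*)=0$,

$$\delta\le C\sum_l(d_{l+1}+\bar d_{l+1})\,\delta\le C(d_0+\bar d_0)\,\delta.$$

In a small enough neighborhood this forces $\delta=0$. □

### C.2 Proof of Theorem 3

Part (ii) follows from Proposition 1, Theorem 2 and Lemma 3. For (i), we first show that near every $\bar x$,

$$|f(x)-f(\bar x)|^{1-1/R}\le C|f'(x)|.\tag{11}$$

Let $F_i$ and $G_j$ be the polynomial pieces. Let $S_{ij}$ be the closed set on which $F$ agrees with $F_i$ to first order and $G$ agrees with $G_j$ to second order. The finitely many closed sets $\{F=F_i,\,G=G_j\}$ cover the space, so their interiors have dense union. Hence the sets $S_{ij}$ cover the space.

For $x$ near $\bar x$, the point $(x,y(x))$ lies in some $S_{ij}$ that also contains $(\bar x,y(\bar x))$. For such a pair, the equation $\nabla_yG_j=0$ defines a holomorphic implicit function $\hat y$ near $\bar x$, with $\hat y(\bar x)=y(\bar x)$. Put $f_{ij}(x)=F_i(x,\hat y(x))$. Whenever $x$ is near $\bar x$ and $(x,y(x))\in S_{ij}$, we have $f(x)=f_{ij}(x)$ and $f'(x)=f_{ij}'(x)$.

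It therefore suffices to prove (11) for a nonconstant $f_{ij}$. Let $r$ be its order at $\bar x$. For small $\zeta\ne0$, the equation $f_{ij}=f(\bar x)+\zeta$ has $r$ distinct complex solutions near $\bar x$. They give isolated solutions of the square system

$$\nabla_yG_j=0,\qquad F_i=f(\bar x)+\zeta.$$

By Bézout's theorem, the number of isolated solutions is at most the product of the degrees. Hence $r\le R$, which proves (11). Lemma 3 gives the claim about $H$.

The remainder follows Attouch & Bolte (2009) and Yu, Li & Huang. For $\beta$ at most the reciprocal of a Lipschitz constant of $f'$, Lemma 1 gives

$$f(x^{l+1})\le f(x^l)-\frac\beta2f'(x^l)^2+\frac\beta2C_1^2E_l^2,$$

$$E_{l+1}^2\le\theta_1E_l^2+\frac{2C_1^2\beta^2}{1-\theta_1}\big(f'(x^l)^2+C_1^2E_l^2\big).$$

Put $V_l=f(x^l)+E_l^2$ and $r_l=|f'(x^l)|+E_l$. For small $\beta$,

$$V_{l+1}\le V_l-cr_l^2,\qquad\|Z^{l+1}-Z^l\|\le Cr_l.$$

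By level-boundedness, $\{x^l\}$ is bounded, $V_l\downarrow V_\infty$ and $r_l\to0$. At every accumulation point, $f=V_\infty$ and $f'=0$.

Cover the accumulation points by finitely many neighborhoods on which (11) holds. For large $l$, the gap $v_l=V_l-V_\infty$ then satisfies $v_l^{1-1/R}\le Cr_l$.

If some $v_l$ vanishes, the sequence is constant afterwards. Otherwise $v_{l+1}\le v_l-cv_l^{2-2/R}$. Thus $v_l^{-(1-2/R)}$ increases by at least a constant at each step, and $v_l=O(l^{-R/(R-2)})$. By concavity,

$$v_l^{1/R}-v_{l+1}^{1/R}\ge cv_l^{1/R-1}r_l^2\ge cr_l.$$

Summing shows that $Z^l$ converges and that $\|Z^l-Z^*\|\le Cv_l^{1/R}=O(l^{-1/(R-2)})$. □

### C.3 Proof of Theorem 4(i)

Put $\lambda=1-\alpha\rho^*$. Let $\lambda_i=\lambda-5\alpha$ for $3\le i<m$, and let $\lambda_m=\lambda-5\alpha/2$. Then $0<\lambda_i\le\lambda_m<\lambda$.

For the logistic data, $\Lambda$ is even and its Hessian at the origin is $\frac52I$. By (8), as $Z\to Z^*$, one step of (2) satisfies

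$$y_i^+=(\lambda_i+o(1))y_i+\Big(\frac\alpha4+o(1)\Big)y_{i-1}^3+O(|y_{i+1}|^3),\qquad3\le i\le m,\tag{12}$$

where $y_{m+1}=0$. We also need the exact updates

$$\begin{aligned}
y_0^+&=(1-\alpha e^x)y_0,\\
J_0^+&=(1-\alpha e^x)J_0-\alpha e^xy_0,\\
y_m^+&=y_m-\alpha(e^xy_m+\partial_v\Lambda),\\
J_m^+&=J_m-\alpha\big((e^x+\partial_{vv}\Lambda)J_m+\partial_{uv}\Lambda\,J_{m-1}+e^xy_m\big),
\end{aligned}\tag{13}$$

with $\Lambda$ evaluated at $(y_{m-1},y_m)$. The hypergradient estimate is

$$g^l=J_0^{l+1}\tanh(y_0^{l+1}/2)+J_m^{l+1}\tanh(y_m^{l+1}/2).\tag{14}$$

For a sequence $a$, put $\omega(a)=\limsup_l\|a^l\|^{1/l}$. We repeatedly use the following fact: if $\|a^{l+1}\|\le(c+o(1))\|a^l\|+b^l$, then $\omega(a)\le\max\{c,\omega(b)\}$.

Let $\theta_*=\lambda^{3^{3-m}}\in(\lambda,1)$. Since $-27\log\lambda<2$, we have $\theta_*\ge1-2\cdot3^{-m}$. Call a sequence *fast* if $\omega(x-x^*)<\theta_*$. We show that the initial points of fast sequences form a null set.

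**Step 1: preimages of null sets.** An iteration updates $(y,J)$ and then shifts $x$ by a function of the new $(y,J)$. Its Jacobian determinant is therefore $\det(I-\alpha\nabla_{yy}G)^2$, whatever $\beta_l$ is. This analytic function is nonzero at $Z^*$, and hence almost everywhere.

Preimages of null sets are consequently null. In particular, we may restrict attention to sequences with $y_0^l\ne0$ for all $l$. If none of these is fast, we are done.

**Step 2: decay along a fast sequence.** By (6), $\|I-\alpha\nabla_{yy}G(x^l,y)\|\le\lambda+o(1)$ uniformly in $y$. The updates of $y$ and then of $J$ give

$$\omega(Z-Z^*)\le\max\{\lambda,\omega(x-x^*)\}<\theta_*.$$

Put $\omega_i=\omega(y_i)<1$ for $2\le i\le m$, and put $\omega_{m+1}=0$. By (12),

$$\omega_i\le\max\{\lambda_m,\omega_{i-1}^3,\omega_{i+1}^3\},\qquad3\le i\le m.$$

Backward induction removes the last term. Indeed, $\omega_{i+1}\le\max\{\lambda_m,\omega_i^3\}$ gives $\omega_{i+1}^3\le\max\{\lambda_m,\omega_i^9\}$, and $\omega_i^9<\omega_i$ unless $\omega_i=0$. Hence

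$$\max\{\omega_{m-1},\omega_m\}\le\max\{\lambda_m,\omega_2^{3^{m-3}}\}<\lambda.$$

Since $\partial_{uv}\Lambda(0,0)=0$, (13) also gives $\omega(J_m)<\lambda$.

**Step 3: a bound on the schedule.** Along a fast sequence, (13) gives $|y_0^l|^{1/l}\to\lambda$ and

$$\frac{J_0^{l+1}}{y_0^{l+1}}-\frac{J_0^l}{y_0^l}=-\frac{\alpha e^{x^l}}{1-\alpha e^{x^l}}\to-\frac{\alpha\rho^*}{\lambda}\ne0.$$

Thus $|J_0^l|^{1/l}\to\lambda$. By Step 2, the first term of (14) dominates, so $|g^l|^{1/l}\to\lambda^2$.

Since $\beta_lg^l=x^l-x^{l+1}$, we obtain $\omega(\beta)\le\theta_*/\lambda^2$. Fix $\nu\in(\lambda,1)$ with $\theta_*\nu^2<\lambda^2$. Then

$$\sum_l|\beta_l|\nu^{2l}<\infty.\tag{15}$$

**Step 4: at most one point on each line.** Put $w=(y_0,J_0,y_m,J_m)$ and $s(Z)=\|w\|+|y_{m-1}|$. Write (13) as $w^+=\Phi(Z)$.

The matrix $\partial_w\Phi(Z^*)$ is triangular with spectral radius $\lambda$. We can therefore choose a norm for $w$, and shrink $U$, so that $\|\partial_w\Phi\|\le\nu_1<\nu$ on $U$. All other partial derivatives of $\Phi$ are $O(s(Z))$, because $\partial_{uv}\Lambda$ and the third derivatives of $\Lambda$ vanish at the origin.

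Let $\mathcal C_k$ be the Borel set of states at time $k$ whose future sequence satisfies

$$x^l\to x^*,\qquad Z^l\in U\ \text{ and }\ s(Z^l)\le\nu^l\quad\text{for all }l\ge k.$$

By Steps 2 and 3, every fast sequence under consideration has $Z^k\in\mathcal C_k$ for all large $k$.

Take two points of $\mathcal C_k$ with the same $(y^k,J^k)$. Lemma 2 and the mean value inequality give

$$\|w^{l+1}-\bar w^{l+1}\|\le\nu_1\|w^l-\bar w^l\|+C\nu^l\delta.$$

Hence $\|w^l-\bar w^l\|\le C\nu^l\delta$. By (14), $|g^l-\bar g^l|\le C\nu^{2l}\delta$, with $C$ independent of $k$. Lemma 2 now yields

$$\delta\le C\delta\sum_{l\ge k}|\beta_l|\nu^{2l}.$$

For large $k$, (15) forces $\delta=0$. Thus $\mathcal C_k$ meets every line parallel to the $x$-axis at most once, and it is null by Fubini's theorem. Step 1 and a countable union over $k$ finish the proof. □

### C.4 Proof of Theorem 4(ii)

In this proof, the constants $C$ depend only on $\alpha$. Put $k_i=3^{i-2}$, $D=k_m$, $R=2D$ and $\theta=1-\eta/(mD)$. The number $\eta>0$ will be small, depending only on $\alpha$. In particular, we require $\theta^D\ge\sqrt\lambda$. Set

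$$\varepsilon_l=\varepsilon_0\theta^l,\qquad\beta_l=\beta_*\varepsilon_l^{2-R},$$

where $\varepsilon_0,\beta_*>0$ are chosen below.

**Rescaling.** With $\varepsilon=\varepsilon_l$, write

$$x=x^*+\varepsilon\tau,\qquad(y_1,y_2)=(y_1^*,0)+\varepsilon Y_{1:2},\qquad(J_1,J_2)=K_{1:2},$$

$$y_i=\varepsilon^{k_i}Y_i,\quad J_i=\varepsilon^{k_i-1}K_i\quad(3\le i\le m),\qquad y_0=\varepsilon^DY_0,\quad J_0=\varepsilon^{D-1}K_0.$$

Let $B$ be the block of $I-\alpha\nabla_{yy}G(x^*,y^*)$ with indices $1,2$. It does not depend on $m$, and its eigenvalues lie in $(0,\lambda]$.

We use (12), (13) and the expansion

$$\partial_{uv}\Lambda(u,v)=-\tfrac34u^2+O(|uv|+v^2+u^4).$$

Since $k_i=3k_{i-1}$, each update is divisible by the power of $\varepsilon$ used to rescale it. The iteration is therefore an autonomous map in $(\varepsilon,\tau,Y,K)$, with $\varepsilon^+=\theta\varepsilon$, that extends analytically to $\varepsilon=0$. There it reads

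$$\begin{aligned}
\theta Y_{1:2}^+&=BY_{1:2}+(I-B)J^*_{1:2}\tau,&K_{1:2}^+&=BK_{1:2}+(I-B)J^*_{1:2},\\
\theta^{k_i}Y_i^+&=\lambda_iY_i+\tfrac\alpha4Y_{i-1}^3,&\theta^{k_i-1}K_i^+&=\lambda_iK_i+\tfrac{3\alpha}4Y_{i-1}^2K_{i-1},\\
\theta^DY_0^+&=\lambda Y_0,&\theta^{D-1}K_0^+&=\lambda K_0,
\end{aligned}$$

$$\theta\tau^+=\tau-\tfrac12\beta_*\theta^{R-1}(K_m^+Y_m^++K_0^+Y_0^+).$$

**A fixed point.** Set $\tau=1$, $Y_0=K_0=0$ and $K_{1:2}=J^*_{1:2}$. Solve successively for the remaining $Y_i$ and $K_i$. This gives $Y_2=\pi(\theta)$, where

$$\pi(\zeta)=e_2^T(\zeta I-B)^{-1}(I-B)J^*_{1:2}.$$

The function $\pi$ does not depend on $m$, and $\pi(1)=J_2^*>0$. Hence $Y_i,K_i>0$ for $i\ge2$ when $\eta$ is small. Choosing $\beta_*$ so that $\frac12\beta_*\theta^{R-1}K_mY_m=1-\theta$ gives a fixed point.

**Stability.** Suppose the linearization at this point has an eigenvalue $z$ with $|z|\ge1$. The components $\varepsilon$, $K_{1:2}$, $Y_0$ and $K_0$ of an eigenvector must vanish. Write $\hat\tau$, $\hat Y_i$ and $\hat K_i$ for the components of the eigenvector divided by their fixed-point values, for $i\ge2$. Then $\hat K_2=0$ and

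$$\hat Y_2=\frac{\pi(\theta z)}{\pi(\theta)}\hat\tau,\qquad\hat Y_i=3P_i(z)\hat Y_{i-1},\qquad\hat K_i=Q_i(z)(2\hat Y_{i-1}+\hat K_{i-1})\quad(i\ge3).$$

Each $P_i$ and $Q_i$ has the form $(1-r)/(z-r)$ with $0<r\le\sqrt\lambda$. On $|z|\ge1$, it has modulus at most one and differs from one by at most $C|z-1|$. On the same set, $z\pi(\theta z)/\pi(\theta)$ is bounded by $C$ and differs from one by at most $C|z-1|$.

Expanding the recursions, the coefficients in $\hat Y_m$ sum to $D$ and those in $\hat K_m$ sum to $D-1$. Thus

$$z(\hat Y_m+\hat K_m)=(R-1)\Pi(z)\hat\tau,$$

where $\Pi$ is $z\pi(\theta z)/\pi(\theta)$ times a convex combination of products of $m-2$ factors $P_i$ or $Q_i$. Consequently

$$|\Pi(z)|\le C,\qquad|\Pi(z)-1|\le Cm|z-1|.$$

We have $\hat\tau\ne0$, since otherwise the eigenvector would vanish. The equation for $\tau$ therefore gives

$$\theta(z-1)=(1-\theta)\big(1-(R-1)\Pi(z)\big).$$

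Since $(1-\theta)R=2\eta/m$, we get $|z-1|\le C\eta/m$, and then $|\Pi(z)-1|\le C\eta$.

Put $\sigma=(1-\theta)(R-2)/\theta\in(0,1)$. The last displayed equation now gives $|z-(1-\sigma)|\le C\eta\sigma$. For small $\eta$ this implies $|z|<1$, a contradiction.

The fixed point is therefore asymptotically stable. For small $\varepsilon_0>0$, an open set of initial points has $\tau_l\to1$, that is, $x^l-x^*\sim\varepsilon_0\theta^l$. This proves the claim with $c=9\eta$. □
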